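# The Exact Lower Bound in Interval Linear Programming without Basis Stability

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the least optimal value of the programs $\max\{c^Tx: Ax=b,\ x\ge0\}$ with $m$ equations, where $A$ and $b$ vary independently in intervals and the intervals for $b$ have positive width. Mráz gave an optimality criterion and a finite algorithm that are valid when one basis is optimal throughout. We remove this assumption. If all the programs have finite optima, a max–min formula over families of bases gives a necessary and sufficient criterion. We also give an algorithm that is exact without any stability or solvability assumption. For rational data with nonempty bounded optimal sets and $K$ optimal bases in all, its running time is at most $(m+1)^{K-1}$ times a fixed polynomial. Under the Exponential Time Hypothesis, the exponent cannot be made $o(K)$.

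**Key words:** interval linear programming, optimal value range, basis stability, parameterized complexity.

## 0 Introduction

An interval linear programming (ILP) problem is a family of linear programming (LP) problems whose coefficients range over given intervals. We consider maximization subject to $m$ equations in $n$ nonnegative variables and seek the exact lower bound $\underline f$ of the optimal values. As in Mráz [12], all right-hand side intervals have positive width throughout the paper.

Computing $\underline f$ is NP-hard, and the standard exact method solves $2^m$ extremal LP problems, see Rohn [15], Mráz [12, Theorem 4] and Hladík [8]. More is known for *basis stable* problems, in which every member has a unique nondegenerate optimal solution with the same basis. For these, Mráz [12, Theorems 11 and 12] proved that a sign condition on the dual solution certifies $\underline f$ and that his algorithm reaches this value. By Beeck [1], one LP problem even suffices. Basis stability is, however, restrictive and co-NP-hard to check [9], [11]. Without it, the sign condition can hold at a wrong value already for $m=2$, $n=3$ [12, Example 2].

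We extend both the criterion and the algorithmic result.

- If all members have finite optima, then $\underline f$ is always certified by a *stable family* of bases. A stable basis is a stable family with one member (Theorem 1).
- For rational data of length $L$, the value $\underline f$ can be computed in time $(m+1)^dL^{O(1)}$. Here $d$ counts the variables in excess of $m$ that are used by optimal vertices of extremal problems (all variables count if one of these problems is unbounded). If all optimal sets are nonempty and bounded, then $d$ is smaller than the number $K$ of optimal bases. The time is then polynomial for each fixed $K$ (Theorem 3). To our knowledge, for interval matrices this was known only for $K=1$.
- Under the Strong Exponential Time Hypothesis (SETH), the exponent $d$ is optimal up to an additive constant. Under the Exponential Time Hypothesis (ETH), the exponent cannot be $o(K)$ (Theorems 4 and 5).

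Several ideas have earlier sources. Solving one convex problem for each possible active set goes back to Ueing [16] in reverse convex programming, see also Hillestad and Jacobsen [7]. Its local form for nondegenerate ILP problems is [12, Theorem 13]. Hladík [10] inspects bases to find the worst *finite* optimal value, a different quantity for which even one basis is NP-hard to process. Topological certificates of robust solvability appear in [4] and [5].

Section 1 contains notation and three lemmas. The optimality criterion is proved in Section 2 and the algorithm is given in Section 3. The last section shows the limits of further improvement.

## 1 Notations and Extremal Subproblems

Let $[A]=[\underline A,\overline A]$ be an interval $m\times n$ matrix with center $A_c$ and radius $\Delta$. Let $[b]=[\underline b,\overline b]$ be an interval vector with center $b_c$ and radius $\delta>0$, and let $c\in\mathbb R^n$. The *subproblems* of the ILP problem are

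$$S(A,b):\qquad f(A,b)=\sup\{c^Tx: Ax=b,\ x\ge0\},\qquad A\in[A],\ b\in[b],$$

where $\sup\emptyset=-\infty$. We put $\underline f=\inf f(A,b)$. The ILP problem is *strongly feasible* if all subproblems are feasible, and *strongly solvable* if all have finite optima. Since $\delta>0$, strong feasibility implies that every $A\in[A]$ has rank $m$.

An $m$-element index set $B$ is an *optimal basis* of $S(A,b)$ if $A_B$ is nonsingular, $A_B^{-1}b\ge0$, and its dual solution $y=A_B^{-T}c_B$ satisfies $A^Ty\ge c$. A vector is *generic* for $A$ if it is not a linear combination of fewer than $m$ columns of $A$. The vector of ones is $e$, and $\operatorname{sgn}0=1$.

Let $T=[-1,1]^m$ and $H=\{-1,1\}^m$. For $t\in T$ put

$$A_t=A_c+\operatorname{diag}(t)\Delta,\qquad b_t=b_c-\operatorname{diag}(t)\delta,$$

and write $S_t=S(A_t,b_t)$ and $f_t=f(A_t,b_t)$. The subproblems $S_h$, $h\in H$, are *extremal*. By [13], the union of all feasible sets is the polyhedron

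$$X=\{x\ge0:\ \underline Ax\le\overline b,\ \overline Ax\ge\underline b\}.$$

Each $x\in X$ is feasible for exactly one $S_t$, namely for $t=t(x)$, where

$$t_i(x)=\frac{(b_c-A_cx)_i}{(\Delta x+\delta)_i}.$$

For $I\subseteq\{1,\dots,n\}$ we define

$$X(I)=\{x\in X: x_j=0\text{ for }j\notin I\},\qquad \varphi(I)=\inf\{c^Tx:x\in X(I)\}.\tag{1}$$

Computing $\varphi(I)$ is one LP problem. The first lemma is known [12], [15].

**Lemma 1** *Let $y$ be a dual optimal solution of $S(A,b)$, or let $A^Ty\ge0$ and $b^Ty<0$. Then $f_{\operatorname{sgn}y}\le f(A,b)$. Hence*

$$\underline f=\min\{f_h:h\in H\}.\tag{2}$$

*If $f_h=\underline f$ is finite, then every dual optimal solution $y$ of $S_h$ satisfies the sign condition*

$$h_iy_i\ge0,\qquad i=1,\dots,m.\tag{3}$$

**Proof.** For $h'=\operatorname{sgn}y$ we have

$$A_{h'}^Ty=A_c^Ty+\Delta^T|y|\ge A^Ty,\qquad b_{h'}^Ty=b_c^Ty-\delta^T|y|\le b^Ty.$$

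Duality and the Farkas lemma give the first assertion and (2). If (3) fails, then $f_{h'}\le b_{h'}^Ty<b_h^Ty=f_h$, because $\delta>0$. □

**Lemma 2** *Let $B$ be an optimal basis of $S_h$, $h\in H$, whose dual solution $y$ satisfies (3). Then $\varphi(B)=f_h$, and $f_{t(x)}=f_h$ for every minimizer $x$ of $c^Tx$ on $X(B)$.*

**Proof.** Let $x\in X(B)$ and $t=t(x)$. From $c^Tx=y^TA_hx$ and $A_tx=b_t$ we obtain

$$c^Tx=b_h^Ty+\sum_i(|y_i|-t_iy_i)(\Delta x+\delta)_i.$$

All summands are nonnegative, and they vanish at the basic solution of $S_h$. Thus $\varphi(B)=b_h^Ty=f_h$. At any minimizer, $t_iy_i=|y_i|$ for all $i$. Then $A_t^Ty=A_h^Ty\ge c$ and $b_t^Ty=b_h^Ty=c^Tx$, so $f_t=f_h$. □

We use two measures of instability. Let $K$ be the number of bases that are optimal for at least one subproblem. Let $J^*$ be the union of the supports of all optimal vertices of extremal subproblems. If some extremal subproblem is unbounded, put $J^*=\{1,\dots,n\}$ instead. Define

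$$d=\max\{0,|J^*|-m\}.$$

A basis stable problem has $K=1$ and $d=0$.

**Lemma 3** *If every subproblem has a nonempty bounded set of optimal solutions, then $d\le K-1$.*

**Proof.** Consider a subproblem with an optimal vertex $x$ and a basic dual optimal solution $y$. The columns indexed by $E(y)=\{j:(A^Ty)_j=c_j\}$ have rank $m$, and they include the independent columns of the support of $x$. So this support extends to an optimal basis within $E(y)$. In particular, the $K$ bases cover $J^*$.

Join two of these bases if they differ by one exchange. It suffices to show that this graph is connected, since the union of the bases then has at most $m+K-1$ elements.

*Fixed $A$ and $b$.* The feasible bases of any system in standard form are connected by exchanges. Indeed, the simplex method that minimizes the sum of the variables outside a target basis reaches the vertex of that basis, and two bases of one vertex are connected by the Steinitz exchange lemma.

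Let $B,B'$ be optimal, let $x$ be the vertex of $B$, and let $y'$ be the dual solution of $B'$. Extend the support of $x$ to a basis $B''\subseteq E(y')$. All feasible bases within $E(y')$ are optimal, so $B''$ is connected to $B'$. The same argument for the dual problem connects $B$ to $B''$ through dual feasible bases containing the support of $x$. These are optimal, too.

*Fixed $A$.* The set of $b\in[b]$ for which a given basis is optimal is closed, and $[b]$ is connected. Hence all bases optimal for $A$ lie in one component $C(A)$.

*Varying $A$.* It remains to show that $C(A)$ is locally constant. Suppose that $A^k\to A$ and $C(A^k)\ne C(A)$. Choose $b\in[b]$ generic for $A$. Passing to a subsequence, one basis $B$ is optimal for all $S(A^k,b)$, with solutions $x^k$. By (2), $c^Tx^k\ge\underline f>-\infty$.

If the $x^k$ were unbounded, normalization would give a limit $z\ne0$ with $z\ge0$, $Az=0$ and $c^Tz\ge0$. This contradicts the assumption on $S(A,b)$. So the $x^k$ have a limit point, and $b$ lies in the range of $A_B$. By genericity $A_B$ is nonsingular, and by continuity $B$ is optimal for $S(A,b)$, a contradiction. □

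## 2 A Necessary and Sufficient Optimality Criterion

Let $\partial X$ be the set of $x\in X$ with $|t_i(x)|=1$ for some $i$. Equivalently, one of the inequalities $\underline Ax\le\overline b$, $\overline Ax\ge\underline b$ is tight at $x$. An index set $I$ is called *active* if $X(I)\not\subseteq\partial X$.

A family $\mathcal F$ of $m$-element index sets is called *stable* if

1. every $B\in\mathcal F$ is active and $X(B)$ is bounded;
2. every active set of size $m-1$ is contained in an even number of members of $\mathcal F$;
3. an odd number of members $B$ have $(A_c)_B$ nonsingular and $(A_c)_B^{-1}\big(b_c+(\varepsilon,\varepsilon^2,\dots,\varepsilon^m)^T\big)>0$ for all small $\varepsilon>0$.

These conditions do not involve $c$. They can be checked by $O(m)$ LP problems and one lexicographic sign test per member.

We first interpret them in cellular homology with coefficients in $\mathbb Z_2$, see [6, Chapter 2]. The bounded faces of $X$ form a finite polytopal complex $\mathcal C$, and those contained in $\partial X$ form a subcomplex $\mathcal C_0$. Near a point outside $\partial X$, the set $X$ coincides with the nonnegative orthant. So the faces not contained in $\partial X$ are exactly the sets $X(I)$ with $I$ active, and such a face has dimension $|I|$. Therefore conditions 1 and 2 say precisely that $\sum_{B\in\mathcal F}X(B)$ is a relative $m$-cycle of $(\mathcal C,\mathcal C_0)$.

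Let $A\in[A]$ and $\underline b<b<\overline b$. If $t_i(x)=1$, then $(Ax)_i\le(\overline Ax)_i=\underline b_i$. If $t_i(x)=-1$, then $(Ax)_i\ge\overline b_i$. Thus

$$t_i(x)\,(Ax-b)_i<0\qquad\text{whenever }|t_i(x)|=1.\tag{4}$$

Hence $x\mapsto Ax-b$ maps $(\mathcal C,\mathcal C_0)$ into $(\mathbb R^m,\mathbb R^m\setminus\{0\})$. We call the image of a relative cycle in $H_m(\mathbb R^m,\mathbb R^m\setminus\{0\})=\mathbb Z_2$ its *degree*. The admissible pairs $(A,b)$ form a convex set, so the degree does not depend on them.

**Lemma 4** *The stable families are exactly the relative $m$-cycles of degree 1.*

**Proof.** Take $A=A_c$ and $b=b_c+(\varepsilon,\dots,\varepsilon^m)^T$. For small $\varepsilon>0$, this vector is interior to $[b]$ and generic for $A_c$. So $Ax-b$ has a zero on $X(B)$ if and only if $A_B$ is nonsingular and $A_B^{-1}b>0$. This zero is unique and lies in the relative interior of $X(B)$, where the map is a local homeomorphism. The degree is the sum of the local degrees, which is the parity counted in condition 3. □

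**Lemma 5** *Let $P\subseteq\mathbb R^n_+$ be a polyhedron on which $c^Tx$ attains a maximum of at least $v$. Then the union $P[v]$ of the bounded faces of $P$ contained in $\{x:c^Tx\ge v\}$ is contractible.*

**Proof.** There are finitely many vertices. So we can choose $v'<v$ and $c'=c-\eta e$ with $\eta>0$ such that a vertex lies in $W=\{x:c'^Tx\ge v'\}$ if and only if it satisfies $c^Tx\ge v$. The function $c'^Tx$ is bounded above on $P$ and tends to $-\infty$ along every half-line in $P$. Hence $P[v]$ is the union of all faces contained in $W$.

Any other face $G$ has a relative interior point $p\notin W$. For $x\in G\cap W$, the function $c'^Tx$ increases strictly along the ray from $p$ through $x$, so this ray leaves $G$. Radial projection from $p$ therefore gives a strong deformation retraction of $G\cap W$ onto its part in the relative boundary of $G$. Treating these faces in order of decreasing dimension, we deform the nonempty convex set $P\cap W$ onto $P[v]$. □

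**Theorem 1** *If $\mathcal F$ is a stable family, then the ILP problem is strongly feasible and $\underline f\ge\min_{B\in\mathcal F}\varphi(B)$. If the ILP problem is strongly solvable, then*

$$\underline f=\max_{\mathcal F\ \mathrm{stable}}\ \min_{B\in\mathcal F}\ \varphi(B),\tag{5}$$

*and the maximum is attained by a family with at most $\binom{m+d}{m}$ members. In this case, $f_h=\underline f$ holds if and only if some stable family has $\varphi(B)\ge f_h$ for all its members.*

**Proof.** Let $\mathcal F$ be stable and put $Z=\bigcup_{B\in\mathcal F}X(B)$. Since the degree is nonzero, $Ax=b$ has a solution in $Z$ for every $A\in[A]$ and every $b$ interior to $[b]$. As $Z$ is compact, the same holds for every $b\in[b]$. This proves the first assertion.

Now let the problem be strongly solvable and put $v=\underline f$. Then $c^Tx$ is bounded above on $X$. Otherwise there is $z\ge0$ with $\underline Az\le0\le\overline Az$ and $c^Tz>0$. Some $A\in[A]$ then satisfies $Az=0$, which gives an unbounded subproblem.

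For a nonempty face $F$ of the cube $T$, the set $X_F=\{x\in X:t(x)\in F\}$ is a face of $X$. It contains an optimal solution of $S_h$ for each vertex $h$ of $F$. So $X_F[v]$ is contractible by Lemma 5. Moreover, $F\subseteq F'$ implies $X_F[v]\subseteq X_{F'}[v]$. Extending over the faces in order of increasing dimension, as in the carrier lemma [2], we obtain a continuous map

$$\sigma:T\to X[v],\qquad \sigma(F)\subseteq X_F[v]\quad\text{for all }F.$$

It sends the boundary of $T$ into $\partial X$.

By (4), $t_i(A_c\sigma(t)-b_c)_i<0$ whenever $|t_i|=1$. So the linear homotopy between $A_c\sigma(t)-b_c$ and $-t$ has no zero on the boundary of $T$. The image under $\sigma$ of the fundamental class of $T$ therefore has degree 1. Represent this image by a cellular relative cycle of $(X[v],X[v]\cap\partial X)$. By Lemma 4 the cycle is a stable family, and all its members satisfy $\varphi(B)\ge v$. This proves (5).

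Deleting the columns outside $J^*$ changes no value $f_h$. By (2), it preserves $\underline f$ and strong solvability. A stable family of the reduced problem is stable for the original one, which gives the bound on the size. The last assertion follows from (5) and $f_h\ge\underline f$. □

**Remark.** If the problem is basis stable with basis $B$, then $X(B)$ is compact and $x_B>0$ on it. Hence $\{B\}$ is a stable family. By Lemma 2 and Theorem 1, condition (3) then implies $f_h=\underline f$. This is Theorem 11 of [12].

**Example 1** Consider the problem of [12, Example 2], where $c=(1,1,3)^T$ and

$$[A]=\begin{pmatrix}[4,8]&[2,2.5]&[2,6]\\ [4,4.5]&[6,10]&[8,12]\end{pmatrix},\qquad [b]=\begin{pmatrix}[20,28]\\ [36,44]\end{pmatrix}.$$

Condition (3) holds both for the basis $\{2,3\}$ with value $67/8$ and for the basis $\{1,3\}$ with the smaller value $106/13$. The set $X$ is bounded, and the only active singleton is $\{3\}$. Of the two bases, only $\{1,3\}$ passes the test in condition 3. Together they form a stable family, which certifies $\underline f=106/13$. □

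## 3 Calculating the Exact Lower Bound

Formula (5) bounds $\underline f$ from below. The same LP problems also locate a subproblem attaining it.

**Theorem 2** *Let the ILP problem be strongly feasible. For each $m$-element set $B$ for which the infimum in (1) is attained, choose any minimizer $x^B$. Then, with $\min\emptyset=+\infty$,*

$$\underline f=\min_B f_{t(x^B)}.$$

**Proof.** Every term is at least $\underline f$, which settles the case $\underline f=+\infty$. Otherwise (2) gives $h$ with $f_h=\underline f$ finite. Since $A_h$ has rank $m$, the subproblem $S_h$ has an optimal basis $B$. Its dual solution satisfies (3) by Lemma 1, and $f_{t(x^B)}=\underline f$ by Lemma 2. □

We want to apply this theorem to a few columns only. Deleting columns may destroy strong feasibility, so we must also be able to test it. We do so by introducing the uncertainty one column at a time.

**Lemma 6** *For any ILP problem with $n\le m+r$, $r\ge0$, a vector $h\in H$ with $f_h=\underline f$ can be found by solving $O\big((m+r)\binom{m+r+1}{m}\big)$ LP problems.*

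**Proof.** If $A_c$ has rank less than $m$, choose $y\ne0$ with $A_c^Ty=0$ and $b_c^Ty\le0$. For $h=\operatorname{sgn}y$ we have $A_h^Ty\ge0$ and $b_h^Ty<0$, so $f_h=-\infty$.

Let $A_c$ have rank $m$. For $k=0,\dots,n$, let $[A]^k\subseteq[A]$ arise by fixing the columns $k+1,\dots,n$ at their centers. Put $a^0=-A_ce$, and for $k\ge1$ let $a^k$ be the $k$-th column of $A_c$. Consider the ILP problems

$$Q_k:\qquad\max\{-s:\ Ax+sa^k=b,\ x\ge0,\ s\ge0\},\qquad A\in[A]^k,\ b\in[b].$$

The exact lower bound of $Q_k$ is zero if and only if the system with data $[A]^k,[b]$ is strongly feasible.

The problem $Q_0$ is strongly feasible, because $a^0$ and the columns of $A_c$ positively span $\mathbb R^m$. If the exact lower bound of $Q_{k-1}$ is zero, then $Q_k$ is strongly feasible: set $x_k=0$ and let $s$ take its role. So Theorem 2 applies to $Q_0,Q_1,\dots$ in turn, until a negative value appears.

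A negative value exhibits an infeasible subproblem of the original problem. If none appears, the original problem is strongly feasible and we apply Theorem 2 to it. In both cases Lemma 1 converts the subproblem found into an extremal one; if $\underline f=+\infty$, any $h$ will do. There are at most $n+2$ applications of Theorem 2, each with at most $2\binom{n+1}{m}$ LP problems. □

The relevant columns are found by column generation.

**Algorithm LOW**

0. Set $J:=\emptyset$.
1. Apply Lemma 6 to the ILP problem restricted to the columns in $J$. Let $h$ be the vector found, and let $v$ be the optimal value of the restricted extremal subproblem.
2. Solve $S_h$ with all columns. If $f_h=v$, then STOP.
3. If $S_h$ is unbounded, set $J:=\{1,\dots,n\}$. Otherwise add to $J$ the support of an optimal vertex of $S_h$.
4. Go to step 1.

**Theorem 3** *For every ILP problem with $\delta>0$, Algorithm LOW stops with $f_h=\underline f$ after solving*

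$$O\Big((m+d)^2\binom{m+d+1}{m}\Big)\tag{6}$$

*LP problems. For rational data of length $L$ it runs in time $(m+1)^dL^{O(1)}$. If, in addition, every subproblem has a nonempty bounded set of optimal solutions, it runs in time $(m+1)^{K-1}L^{O(1)}$.*

**Proof.** Deleting columns cannot increase an optimal value. So $v\le\underline f\le f_h$ in every pass, and the result is correct when the algorithm stops.

If $f_h>v$, then $S_h$ is feasible, $J\ne\{1,\dots,n\}$, and no optimal solution of $S_h$ is supported in $J$. Hence step 3 enlarges $J$, and it keeps $J\subseteq J^*$. There are at most $m+d+1$ passes, and Lemma 6 with $r=d$ gives (6).

If the points $x^B$ are chosen as vertices, all LP problems have size polynomial in $L$. The time bounds follow from $\binom{m+d+1}{m}\le(m+1)^{d+1}$ and Lemma 3. □

**Remark.** The algorithm needs no knowledge of $d$ or $K$, no stability test and no nondegeneracy. For fixed $n-m$ it computes $\underline f$, and so decides strong feasibility, in polynomial time. For $d\le m/4$, the bound (6) is $O(1.87^m)$ by Stirling's formula, against $2^m$ in (2). For large $J$, step 1 may use (2) instead of Lemma 6.

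## 4 Limits of Further Improvement

ETH states that 3-SAT with $\nu$ variables needs time $2^{\Omega(\nu)}$. SETH states that there is no $\gamma<1$ such that $k$-SAT is solvable in time $O(2^{\gamma\nu})$ for every $k$. See [3, Chapter 14].

For fixed $n-m=r$, Theorem 3 gives time $m^{r+O(1)}$ times a polynomial in the length of the entries. We show that only the additive constant can be improved, using the block splitting of Pătraşcu and Williams [14].

**Theorem 4** *Assume SETH, and fix $r\ge3$ and $\varepsilon>0$. No algorithm computes $\underline f$ in time $m^{r-\varepsilon}\beta^{O(1)}$ for all strongly solvable ILP problems with $n=m+r$, $\Delta=0$, $[b]=[0,1]^m$ and integer entries of at most $\beta$ bits.*

**Proof.** Take a $k$-CNF formula with $\nu$ variables. Split the variables into $r$ blocks of size at most $\lceil\nu/r\rceil$, and let $V_a$ be the set of assignments of block $a$. Let $j$ range over the pairs $(C,\alpha)$, where $C$ is a clause and $\alpha$ is an assignment of its variables that satisfies it. For $u\in V_a$, let $\mu_j(u)$ be the number of common variables on which $u$ and $\alpha$ disagree.

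Maximize $\sum_az_a-\sum_jw_j$ over nonnegative $z,w,s$ subject to

$$w_j=b_j\quad\text{for all }j,\qquad z_a+s_u-\sum_j\mu_j(u)w_j=b_u\quad\text{for all }a\text{ and }u\in V_a,$$

with all right-hand sides in $[0,1]$. Here $n=m+r$, and the optimal value is

$$\sum_a\min_{u\in V_a}\Big(b_u+\sum_j\mu_j(u)b_j\Big)-\sum_jb_j.$$

Minimizing over $b$ and exchanging the minima gives

$$\underline f=\min_{u_1,\dots,u_r}\ \sum_j\min\Big\{0,\ \sum_a\mu_j(u_a)-1\Big\}.$$

The $j$-th term is $-1$ if $(u_1,\dots,u_r)$ agrees with $\alpha$, and 0 otherwise. So $-\underline f$ is the largest number of simultaneously satisfiable clauses.

For fixed $k$ we have $m=O(2^{\nu/r})$, and the data can be written in time $m^2\nu^{O(1)}$. The supposed algorithm would solve $k$-SAT in time $2^{\gamma\nu}\nu^{O(1)}$ with $\gamma=\max\{2/r,1-\varepsilon/r\}<1$ for every $k$. □

These instances may have many optimal bases, so they do not settle the dependence on $K$. For that we use an interval matrix. The next theorem concerns algorithms which, like LOW, receive no information about $K$.

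**Theorem 5** *Suppose that an algorithm computes $\underline f$ for all rational ILP problems whose subproblems have nonempty bounded feasible sets. If its running time is polynomial in $K$ and $L$, then $\mathrm P=\mathrm{NP}$. If its running time is at most $g(K)L^{\omega(K)}$, with $g,\omega$ computable and nondecreasing and $\omega(K)/K\to0$, then ETH fails.*

**Proof.** Take a graph with $N\ge2$ vertices, partitioned into nonempty classes $V_1,\dots,V_k$. Deciding whether some clique meets every class is NP-complete, and under ETH it has no $g(k)N^{o(k)}$ algorithm [3, Chapters 13 and 14].

*Construction.* Let $a(u)$ be the class of the vertex $u$. Put $G_{uu}=1$, put $G_{uv}=-1$ for distinct nonadjacent $u,v$, and put $G_{uv}=0$ otherwise. Define the affine functions

$$D_u(p,q)=(1-(Gp)_u)+(1-q_u)+\sum_{v\in V_{a(u)}\setminus\{u\}}q_v.$$

They are nonnegative for $p,q\in[0,1]^N$. Let $\eta=1/(120N^4)$. Maximize $-6N\lambda_0-\sum_vx'_v$ over nonnegative $\lambda,w,x,w',x',s$ subject to

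$$\lambda_0+\lambda_1+\dots+\lambda_k=1+\theta,\tag{7}$$

$$\begin{aligned}w_u&=1+\eta\lambda_{a(u)}+\theta,& x_u&=q_uw_u+\theta,\\ w'_v&=1+\eta\sum_uG_{uv}x_u+\theta,\quad& x'_v&=p_vw'_v+\theta,\end{aligned}\tag{8}$$

$$\frac{\lambda_{a(u)}}{4N}+s_u=D_u(x',x)+7N^2\eta+\theta,\tag{9}$$

for all vertices $u,v$. Each occurrence of $\theta$ ranges independently over $[\eta,2\eta]$. The coefficients $p_v,q_u$ range over $[0,1]$, and each occurs once. This is an ILP problem with $m=5N+1$, $\delta>0$ and $L=N^{O(1)}$.

Fix a subproblem. Any $\lambda\ge0$ satisfying (7) determines the other variables. We have $\lambda_a\le2$, and (8) gives positive $w,x,w',x'$ with

$$|x_u-q_u|\le6\eta,\qquad|w'_v-1|\le3N\eta,\qquad|x'_v-p_v|\le4N\eta.$$

Hence $0<\sum_vx'_v\le2N$ and $|D_u(x',x)-D_u(p,q)|\le7N^2\eta$. The right-hand side $R_u$ of (9) therefore satisfies

$$D_u(p,q)+\eta\le R_u\le D_u(p,q)+15N^2\eta.\tag{10}$$

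In particular, the choice $\lambda_1=\dots=\lambda_k=0$ is feasible, and the feasible set is bounded.

*A clique exists.* Let $p=q$ be the indicator vector of a clique with one vertex in each class. Then $D_u(p,q)=0$ at its vertices. By (9) and (10), $\lambda_a\le60N^3\eta=1/(2N)$ for all $a\ge1$. So $\lambda_0\ge1/2$ and $\underline f\le-3N$.

*No clique exists.* Fix any subproblem, and put $\rho=Gp$ and $\pi_a=\sum_{u\in V_a}q_u\rho_u$. If $\rho_u>0$, then $p_u>p_v$ for all $v\ne u$ nonadjacent to $u$. The vertices with $\rho_u>0$ thus form a clique. They miss some class, so $\min_a\pi_a\le0$.

For $u\in V_a$, the inequalities $q_u\rho_u\ge1-(1-q_u)-(1-\rho_u)$ and $\rho_v\ge-N$ give $\pi_a\ge1-ND_u(p,q)$. Hence

$$\pi_a\le0\quad\Longrightarrow\quad D_u(p,q)\ge1/N\ \text{ for all }u\in V_a.\tag{11}$$

After substitution from (8), the objective is a constant plus

$$-6N\lambda_0-\eta^2\sum_{a\ge1}\pi_a\lambda_a.$$

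On the simplex (7), it is maximized exactly on the face spanned by the classes with least $\pi_a$. On this face all $s_u$ are positive, by (10), (11) and $\lambda_a\le2$. So this face gives exactly the optimal solutions of the subproblem. At each optimal vertex, one $\lambda_a$ with $a\ge1$ and all $5N$ variables $w,x,w',x',s$ are positive. These $m$ variables form its only basis. Therefore $K\le k$ and $\underline f\ge-2N$.

*Decision.* Run the algorithm for the time allowed when $K=k$. There is no clique meeting every class if and only if the algorithm stops within this time with a value of at least $-2N$. Both assertions follow. □

## References

[1] Beeck, H.: Linear Programming with Inexact Data. Report TUM-ISU-7830, Technical University, Munich (1978).

[2] Björner, A.: Topological Methods. In: Handbook of Combinatorics, Elsevier, Amsterdam, 1819–1872 (1995).

[3] Cygan, M., Fomin, F. V., Kowalik, Ł., Lokshtanov, D., Marx, D., Pilipczuk, M., Pilipczuk, M., Saurabh, S.: Parameterized Algorithms. Springer, Cham (2015).

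[4] Dvijotham, K., Krishnamoorthy, B., Luo, Y., Rapone, B.: Robust Feasibility of Systems of Quadratic Equations Using Topological Degree Theory. arXiv:1907.12206 (2019).

[5] Franek, P., Krčál, M., Wagner, H.: Solving Equations and Optimization Problems with Uncertainty. arXiv:1607.06344 (2016).

[6] Hatcher, A.: Algebraic Topology. Cambridge University Press (2002).

[7] Hillestad, R. J., Jacobsen, S. E.: Reverse Convex Programming. Appl. Math. Optim. 6, 63–78 (1980).

[8] Hladík, M.: Optimal Value Range in Interval Linear Programming. Fuzzy Optim. Decis. Mak. 8, 283–294 (2009).

[9] Hladík, M.: How to Determine Basis Stability in Interval Linear Programming. Optim. Lett. 8, 375–389 (2014).

[10] Hladík, M.: The Worst Case Finite Optimal Value in Interval Linear Programming. Croat. Oper. Res. Rev. 9, 245–254 (2018).

[11] Hladík, M., Hartman, D.: Absolute Value Linear Programming. arXiv:2307.03510 (2023).

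[12] Mráz, F.: On Infimum of Optimal Objective Function Values in Interval Linear Programming. KAM-Series, Dept. of Applied Math., Charles University, Prague (1996).

[13] Oettli, W., Prager, W.: Compatibility of Approximate Solution of Linear Equations with Given Error Bounds for Coefficients and Right-hand Sides. Numer. Math. 6, 405–409 (1964).

[14] Pătraşcu, M., Williams, R.: On the Possibility of Faster SAT Algorithms. In: Proc. 21st ACM-SIAM Symposium on Discrete Algorithms, 1065–1075 (2010).

[15] Rohn, J.: Interval Linear Programming. In: Fiedler, M., et al., Linear Optimization Problems with Inexact Data, Springer, New York, 79–100 (2006).

[16] Ueing, U.: A Combinatorial Method to Compute a Global Solution of Certain Non-convex Optimization Problems. In: Numerical Methods for Non-linear Optimization (F. A. Lootsma, Ed.), Academic Press, 223–230 (1972).
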